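\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\mcW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}

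\title{Leaf Probing Identifies Meshed Power Grids\\ with Sufficiently Tapped Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probing every leaf bus of a radial feeder is known to reveal its topology. Grids with closed tie lines are not radial, and their loops may contain neither inverters nor meters. This work extends leaf probing to such grids under the linearized power flow model, with noiseless voltages read only at the probing buses. A bus on a loop is termed a tap if it feeds a lateral, is probed, or is the substation. When lines sharing a loop have equal reactance-to-resistance ratios, active probing determines the reduced grid within the class of grids having at least $2h+5$ taps per loop, where $h$ is the largest number of consecutive untapped junctions. For $h=0$, the constant five is optimal. For arbitrary ratios, a polynomial-time algorithm recovers the reduced grid from active and reactive probing if that grid is planar with no loop shorter than 16 lines. It also succeeds if there are $\nu$ independent loops and every reduced loop has at least 10 and more than $6\log_2\nu$ lines; the logarithm cannot be avoided. Neither result needs generic impedances, and both yield the entire grid when all buses are metered.
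\end{abstract}

\begin{IEEEkeywords}
Meshed distribution grids; inverter probing; hidden buses; Kron reduction.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{U}{tilities} close tie switches to transfer load, restore service, or host additional generation. The resulting loops lie in the primary network, whereas inverters and meters are installed mostly at customer buses. An operator who wants to learn such a grid must therefore infer loops on which possibly no bus is observed.

For radial grids the problem is well understood. Cavraro and Kekatos show that probing all leaves identifies the feeder if every bus is metered, and a reduced feeder if only the probing buses are~\cite{CK18}, \cite{CK19}; they list meshed grids as an open direction. Trees with hidden buses are also recovered in \cite{PDC}, \cite{GR}, \cite{Yuan}, and in the multi-phase case in \cite{Low}; see \cite{Tutorial} for a survey. For meshed grids with hidden buses, the first version of \cite{Yuan} proposes a sparse-plus-low-rank decomposition, and notes that it comes with no general guarantee.

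Loops have been handled exactly in the theory of resistor networks. A network drawn in a disc with all accessible nodes on the rim is determined up to local electrical transformations~\cite{CIM}, \cite{CGV}; see \cite{GK} for recent work on reconstructing its graph. Networks whose loops share no line are treated in~\cite{FS}. Beyond the disc, layer stripping recovers the conductances of certain known graphs~\cite{Jekel}. Metric graphs with commensurable lengths and a tree attached to every core vertex are identified in~\cite{Kirchhoff}, but from a dynamic response. In statistics, latent models of large girth can be learned under correlation decay~\cite{AV}. Gaussian models in which every node is seen through unknown independent noise are recovered only up to the edges inside their 2-connected blocks~\cite{Zahin}.

This work removes the radiality assumption of \cite{CK18}, and its contribution has three parts. First, grids with enough taps per loop and a common reactance-to-resistance ratio along each loop are shown to be distinguishable from one another by partial data (Section~\ref{sec:id}). No condition is placed on planarity, degrees, or the number of loops. Second, a polynomial-time algorithm allowing arbitrary ratios is given for sparser grids with long loops (Section~\ref{sec:alg}), followed by extensions to complete and noisy data (Section~\ref{sec:ext}). Third, counterexamples show where the conditions cannot be relaxed (Section~\ref{sec:limits}). Trees meet the conditions on loops trivially, so each of our two theorems contains the noiseless identifiability result of~\cite{CK18}. We are not aware of earlier guarantees that cover, from static data and for all resistance values, unknown non-planar grids whose loops are entirely hidden.

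\section{Modeling Preliminaries}\label{sec:model}
A single-phase grid is a connected graph $\mcG$ on the buses $0,\ldots,N$, with the substation at bus $0$. A \emph{leaf} is a node of degree one, and a \emph{loop} is a simple cycle. The \emph{girth} is the smallest number of lines on a loop, and is infinite for a tree. The number $\nu$ of independent loops is the number of lines minus $N$. Line $(m,n)$ has impedance $r_{mn}+jx_{mn}$ with $r_{mn}>0$ and $x_{mn}\geq0$, and its admittance is $y_{mn}$. The Laplacian $\bL$ of a connected graph weighted by such admittances satisfies
\begin{equation}\label{eq:energy}
\mathrm{Re}(\bff^H\bL\bff)=\sum_{(m,n)}\mathrm{Re}(y_{mn})\,|f(m)-f(n)|^2
\end{equation}
which vanishes only for constant $\bff$.

Let $\bZ=\bR+j\bX$ be the inverse of the Laplacian of $\mcG$ with row and column $0$ removed. Linearizing the power flow equations at the flat profile relates voltage magnitude deviations to power injections as~\cite{BZ}
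\begin{equation}\label{eq:model}
\mathbf{v}=\bR\mathbf{p}+\bX\mathbf{q}.
\end{equation}
Inverters are located at a set $\mcP$ of $P\geq 1$ buses other than bus $0$. As in \cite{CK18}, any $P$ linearly independent active perturbations reveal the columns $\bR_\mcP$ if all buses are metered (\emph{complete data}), and the block $\bR_{\mcP\mcP}$ if only $\mcP$ is metered (\emph{partial data}). Reactive perturbations do the same for $\bX$. The buses in $\mcB:=\mcP\cup\{0\}$ will be called \emph{terminals}. The placement condition of \cite{CK18} is kept throughout.

\begin{assumption}\label{as:leaf}
Every leaf of $\mcG$ is a terminal.
\end{assumption}

A grid is \emph{homogeneous} if any two lines on a common loop have the same ratio $x/r$. Radial and DC grids are homogeneous. Effective impedances add across cut nodes, so in a homogeneous grid $\bR$ is unchanged when all reactances are set to zero. Under active probing, such a grid can thus be treated as \emph{resistive}.

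The \emph{reduced grid} $\mcG^r$ results from suppressing every non-terminal bus of degree two and adding the impedances of its two lines. This does not affect $\bZ_{\mcP\mcP}$. Under the conditions on loops imposed later, $\mcG^r$ is a network in the following sense.

\begin{definition}
A \emph{network} is a connected simple graph with line impedances and a set $\mcB$ of terminals, in which every non-terminal has degree at least three. Its \emph{response} $\bLam$ is the Schur complement (Kron reduction) of its Laplacian onto $\mcB$.
\end{definition}

The response maps terminal potentials $\bu$ to terminal currents $\bi=\bLam\bu$. It is symmetric with zero row sums, and for $\mcG^r$ it satisfies $\bLam_{\mcP\mcP}=\bZ_{\mcP\mcP}^{-1}$. Knowing $\bLam$ is equivalent to knowing the effective impedances $\zeta_{ab}$ between terminals. Two networks are regarded as equal if they differ only in the names of non-terminals.

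We use the two layer-stripping operations of \cite{CIM}.
\begin{itemize}
\item \emph{Pruning.} If a leaf $a$ hangs on a line of known impedance $d$, delete $a$ and make its neighbor a terminal. The effective impedances from that neighbor are $\zeta_{ab}-d$. It coincides with an existing terminal $b$ exactly when $\zeta_{ab}=d$.
\item \emph{Opening.} If a line of known admittance $y$ joins terminals $a$ and $b$, delete it and subtract $y(\be_a-\be_b)(\be_a-\be_b)^\top$ from $\bLam$, where $\be_a$ is a canonical vector. Should the graph fall apart, its parts are the components of the sparsity pattern of the new $\bLam$. This is because the response of a connected graph has a one-dimensional null space by \eqref{eq:energy}.
\end{itemize}
Non-terminals keep their degrees under both operations, so the outcomes are again networks.

\section{Grid Probing using Confined Patterns}\label{sec:patterns}
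The level sets used in \cite{CK18} lose their meaning once current can circulate. They are replaced here by injections that no other terminal can sense.

Consider a network with at least three terminals. Deleting all its leaves at once gives the connected \emph{inner graph} $\mcH$. The \emph{port} $\bar a$ of a terminal $a$ is its neighbor if $a$ is a leaf, and $a$ itself otherwise. The \emph{stub} $d_a$ is the impedance between $a$ and $\bar a$, possibly zero. Every node $n$ of $\mcH$ satisfies
\begin{equation}\label{eq:deg}
\deg_\mcH(n)+|\{a\in\mcB:\bar a=n\}|\geq3.
\end{equation}

\begin{definition}
A \emph{pattern} on a proper subset $\mcS$ of $\mcB$ is a vector $\bu\neq\mathbf{0}$ such that both $\bu$ and $\bi=\bLam\bu$ vanish outside $\mcS$.
\end{definition}

Patterns are null vectors of the block $\bLam_{\mcB\setminus\mcS,\mcS}$, so they are computed without further probing. A pattern induces a potential $\bff$ on $\mcH$ with
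\begin{equation}\label{eq:stub}
u_a=f(\bar a)+d_ai_a\quad\text{for all }a\in\mcB.
\end{equation}
A node of $\mcH$ is \emph{live} if its potential is nonzero, and \emph{dead} otherwise. The ports of terminals outside $\mcS$ are dead. The lines of $\mcH$ having a live end form the \emph{footprint} of the pattern.

\begin{lemma}\label{le:foot}
Consider a pattern on a set $\mcS$ whose terminals have distinct ports, called the $\mcS$-ports.
\begin{enumerate}
\item Every live node has degree at least two in the footprint, and at least three unless it is an $\mcS$-port.
\item Every leaf of the footprint is a dead $\mcS$-port.
\item Live nodes exist, and every component of the graph they induce contains an $\mcS$-port.
\item If the footprint is a forest, then $|\mcS|\geq3$. If equality holds, the only live node is an $\mcS$-port, and its neighbors in $\mcH$ are exactly the other two.
\end{enumerate}
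\end{lemma}

\begin{IEEEproof}
Claim (i) follows from \eqref{eq:deg}. A leaf of the footprint is then dead and has exactly one live neighbor, so current is injected there. This proves (ii).

If $\bff=\mathbf{0}$, then $\bi=\mathbf{0}$ and $\bu=\mathbf{0}$, so live nodes exist. Suppose a live component receives no injection, and set $\bff$ to zero outside it. The resulting vector makes \eqref{eq:energy} vanish on $\mcH$. It is not constant, since some port is dead, and this contradiction proves (iii).

A forest with a line has at least two leaves, so (ii) and (iii) give $|\mcS|\geq3$. With equality the footprint is a path, and by (i) the third $\mcS$-port is its only live node.
\end{IEEEproof}

Two terminals with the same port are \emph{twins}. A current sent between twins $a$ and $b$ does not enter $\mcH$. Hence $\{a,b\}$ carries a pattern, unique up to scaling, and
\begin{equation}\label{eq:twin}
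d_a=u_a/i_a,\qquad d_b=u_b/i_b.
\end{equation}
At least one of these stubs is nonzero and can be pruned. We say that \emph{the twin test is valid} for a network if no other pair of terminals carries a pattern. By \eqref{eq:deg}, in a network without twins $\mcH$ has minimum degree at least two, and its nodes of degree two are ports.

\section{Topology Identifiability with Partial Data}\label{sec:id}
The \emph{backbone} of a network is its largest subgraph of minimum degree at least two. It contains all loops and is empty for a tree. The trees hanging from it are the \emph{laterals}.

\begin{definition}
A backbone node is a \emph{tap} if it is a terminal or feeds a lateral, and a \emph{junction} otherwise. The largest number of nodes on a path consisting of junctions is denoted by $h$, with $h=0$ if there are no junctions.
\end{definition}

\begin{assumption}\label{as:taps}
Every loop of $\mcG^r$ has at least $2h+5$ taps.
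\end{assumption}

\begin{theorem}\label{th:id}
Let two homogeneous grids with the same probing buses satisfy Assumptions~\ref{as:leaf} and~\ref{as:taps}, each with its own value of $h$. If they have the same $\bR_{\mcP\mcP}$, then their reduced grids have the same topology and line resistances, up to the names of non-terminals.
\end{theorem}

For example, take any connected graph of minimum degree at least two and girth at least five, and attach one terminal leaf to each node. No bus on a loop is observed, and no hidden bus is adjacent to two terminals. Theorem~\ref{th:id} nevertheless applies with $h=0$. The incidence graphs of projective planes show that $\nu$ can be of order $P^{3/2}$.

To prove the theorem, split the backbone of a resistive network into \emph{cells}. A cell is either a line between two taps, or a component of the graph induced by the junctions together with all lines incident to it. Let $\bK$ be the Kron reduction of the backbone onto its taps, and put $w_{ab}:=-K_{ab}$ for $a\neq b$. Then $w_{ab}>0$ if $a$ and $b$ share a cell, and $w_{ab}=0$ otherwise. In the former case we write $a\sim b$, and this relation defines the \emph{tap graph}.

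\begin{lemma}\label{le:cells}
The following hold in a resistive network with at least three terminals and at least $2h+5$ taps on every loop.
\begin{enumerate}
\item Every cell is a tree whose leaves are its taps. Every tap lies in at least two cells, and two taps share at most one.
\item The nodes of any cycle of the tap graph with fewer than $2h+5$ edges lie in one cell.
\item The twin test is valid.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Claim (i) holds because taps have backbone degree at least two, junctions have backbone degree at least three, and no loop has fewer than three taps.

For (ii), consider the bipartite incidence graph of taps and cells. A cycle with $k$ taps in this graph lifts to a loop with $k$ taps. A cycle as in (ii) therefore gives a closed walk that traces a tree in the incidence graph. The walk visits each of its taps once, so they are leaves of that tree, and consecutive cells on the walk coincide.

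For (iii), suppose that non-twins $a$ and $b$ carry a pattern. By Lemma~\ref{le:foot}-(iv), its footprint contains a loop. Let $\alpha$ and $\beta$ be the taps at which $a$ and $b$ meet the backbone. Any other tap is dead, since it is a terminal outside $\{a,b\}$ or is joined to one by a lateral carrying no current. If $\alpha=\beta$, the backbone carries no current and is dead, so the footprint has no loop.

If $\alpha\neq\beta$, the tap potentials satisfy $\bK\bff=i_a(\be_\alpha-\be_\beta)\neq\mathbf{0}$, and we may assume that $\alpha$ is live. Every $m\sim\alpha$ other than $\beta$ must then satisfy $m\sim\beta$. Two neighbors of $\alpha$ from different cells thus lie with $\alpha$ on a cycle of length three or four, contradicting (i) and (ii).
\end{IEEEproof}

When no twins are left, $\mcH$ is the backbone and every tap is the port of exactly one terminal. The remaining stubs cannot be read from \eqref{eq:twin}. The central step, proved in the appendix, is that they are determined all the same.

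\begin{proposition}\label{pro:stubs}
Two networks as in Lemma~\ref{le:cells} that have no twins and have the same response also have the same stubs.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{th:id}]
Treat both reduced grids as resistive networks, and use induction on the number of lines. With at most two terminals there is no loop, so both networks are the same single node or line. Otherwise, Lemma~\ref{le:cells}-(iii) and \eqref{eq:twin} show that they have the same twins with the same stubs. If twins exist, prune the same leaf from both. Backbones and taps are unchanged, so the induction hypothesis applies. In particular, this settles the case of trees.

If there are no twins, Proposition~\ref{pro:stubs} allows us to prune all leaves, so the networks have the same $\bK$. By Lemma~\ref{le:cells}, the tap sets of the cells are the maximal cliques of the tap graph. Since two taps share at most one cell, $\bK$ provides the response of each cell. Each cell is a tree network, and is thus determined by its response.
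\end{IEEEproof}

\section{Topology Recovery with Partial Data}\label{sec:alg}
Theorem~\ref{th:id} does not provide an efficient algorithm, and its proof needs real potentials. Both issues are resolved next for a sparser family of grids.

\begin{definition}
A \emph{$q$-run} of a graph is a path on $q$ nodes, each having degree two in that graph. A graph is \emph{$q$-threaded} if every nonempty subgraph of minimum degree at least two has a $q$-run.
\end{definition}

This is a form of the path degeneracy studied in~\cite{LO}. It says that the grid can be dismantled by repeatedly removing isolated nodes, leaves, and $q$-runs.

\begin{assumption}\label{as:thread}
The grid $\mcG^r$ is either \emph{a)} $3$-threaded with girth at least $10$; or \emph{b)} $4$-threaded with girth at least $7$.
\end{assumption}

Here a loop may have no taps at all. Large girth is known to force long runs in sparse graph classes~\cite{LO}, and the two instances we need have a short proof.

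\begin{lemma}\label{le:girth}
Assumption~\ref{as:thread}-a) holds if $\mcG^r$ is planar with girth at least $16$. It also holds if $\nu\geq1$ and the girth of $\mcG^r$ is at least $10$ and exceeds $6\log_2\nu$.
\end{lemma}

\begin{IEEEproof}
Take a connected subgraph of minimum degree at least two without a $3$-run. Suppressing its nodes of degree two yields a multigraph of minimum degree at least three, whose edges stand for at most three lines each. If this multigraph has girth $\gamma$, then $\mcG^r$ has girth at most $3\gamma$. In the planar case, Euler's formula gives $\gamma\leq5$. In general, the multigraph has at most $2\nu-2$ nodes, and by the Moore bound at least $2^{\gamma/2+1}-2$, so $\gamma\leq2\log_2\nu$. Either bound contradicts the hypothesis.
\end{IEEEproof}

For special impedance values, currents may cancel around a loop as in a balanced bridge and create a misleading pattern. The next lemma, proved in the appendix, excludes this for small sets. For a graph $\mcJ$, let $\phi(\mcJ)$ be four times its number of nodes minus three times its number of lines, so that
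\begin{equation}\label{eq:phi}
\phi(\mcJ)=\sum_{n}\left(4-\tfrac32\deg_\mcJ(n)\right).
\end{equation}

\begin{lemma}\label{le:forest}
Consider a $3$-threaded network with girth at least $g\geq4$.
\begin{enumerate}
\item Every subgraph $\mcJ$ containing a loop has $\phi(\mcJ)\geq g$.
\item Let the terminals in $\mcS$ have distinct ports, covered by $\kappa$ sets that each consist of one node or two adjacent nodes. If $|\mcS|+\kappa<g$, then the footprint of every pattern on $\mcS$ is a forest.
\end{enumerate}
\end{lemma}

Our algorithm is a recursion whose input is the response of a network meeting the conditions of Assumption~\ref{as:thread}. These conditions pass to subgraphs. With at most two terminals, \eqref{eq:phi} gives $\phi\leq5$, so there is no loop and the network is a single node or line. Otherwise, at least one line is identified and removed in three steps.

The \emph{first step} looks for twins. The twin test is valid by Lemmas~\ref{le:foot}-(iv) and~\ref{le:forest}-(ii). If twins are found, one of them is pruned using \eqref{eq:twin} and the recursion is called again. If none are found, $\mcH$ contains a loop, and by \eqref{eq:phi} it has at least $\phi(\mcH)\geq7$ nodes of degree two. Thus $|\mcB|\geq7$, and the sets of at most six terminals used below are proper.

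The \emph{second step} lists all \emph{triples} $(a,b,c)$ of terminals such that the neighbors of $\bar b$ in $\mcH$ are exactly $\bar a$ and $\bar c$. We call $b$ the \emph{middle} and $a,c$ the \emph{ends}. The potential $\bff=\be_{\bar b}$ gives a pattern on $\{a,b,c\}$ with
\[
i_a=-y_{\bar a\bar b},\qquad i_b=y_{\bar a\bar b}+y_{\bar b\bar c},\qquad i_c=-y_{\bar b\bar c}.
\]
Because $3+3<7$, Lemmas~\ref{le:foot}-(iv) and~\ref{le:forest}-(ii) show that every pattern on three terminals is a multiple of such a pattern. All admittances have arguments in $(-\pi/2,0]$, so the middle is the terminal whose current has strictly the largest modulus. The ports of the ends are dead, and \eqref{eq:stub} yields
\begin{equation}\label{eq:triple}
d_a=\frac{u_a}{i_a},\qquad d_c=\frac{u_c}{i_c},\qquad y_{\bar a\bar b}=\frac{-i_a}{u_b-d_bi_b}.
\end{equation}

The \emph{third step} finds the stub $d_b$ of one middle. If some middle is also an end of another triple, its stub is already known. This always happens under Assumption~\ref{as:thread}-b), since $\mcH$ has a $4$-run. For the remaining case, let a \emph{handle} be either one terminal, or the middle and one end of a triple.

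\begin{definition}
A \emph{witness} for the triple $(a,b,c)$ is a union $\mcW$ of one or two handles, disjoint from $\{a,b,c\}$, such that
\begin{itemize}
\item[\emph{w1)}] $\mcW\cup\{a,b\}$ carries a pattern with $i_b\neq0$; and
\item[\emph{w2)}] $\mcW\cup\{c\}$ carries no pattern with $i_c\neq0$.
\end{itemize}
\end{definition}

Both conditions can be checked from $\bLam$. Their use is justified next, with the proof given in the appendix.

\begin{proposition}\label{pro:witness}
Consider a $3$-threaded network with girth at least $10$, at least three terminals, and no twins.
\begin{enumerate}
\item If $\mcW$ is a witness for $(a,b,c)$, then every pattern as in w1) satisfies $d_b=u_b/i_b$.
\item If no terminal is both a middle and an end, then some triple has a witness.
\end{enumerate}
\end{proposition}

Once $d_b$ is known, \eqref{eq:triple} gives the admittance of line $(\bar a,\bar b)$. That line is opened after the nonzero stubs among $d_a$ and $d_b$ are pruned. Algorithm~\ref{alg} summarizes the procedure.

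\begin{algorithm}[t]
\caption{Meshed Topology Recovery with Partial Data}\label{alg}
\begin{algorithmic}[1]
\Require $\bZ_{\mcP\mcP}$.
\State Form $\bLam$ and call \texttt{Prune\&Open}$(\bLam)$.
\Ensure The recorded lines and their impedances.
\end{algorithmic}
\textbf{Function} \texttt{Prune\&Open}$(\bLam)$
\begin{algorithmic}[1]
\If{there are at most two terminals}
\State Record the remaining line, if any, and return.
\ElsIf{some pair carries a pattern}
\State Record and prune a nonzero stub from \eqref{eq:twin}.
\Else
\State List all triples and the stubs of their ends.
\State Find $d_b$ for one triple $(a,b,c)$, from a triple ending at $b$ if possible, and from a witness otherwise.
\State Record and prune the nonzero stubs among $d_a,d_b$.
\State Record and open line $(\bar a,\bar b)$ using \eqref{eq:triple}.
\EndIf
\State Call \texttt{Prune\&Open} on each resulting network.
\end{algorithmic}
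\end{algorithm}

\begin{theorem}\label{th:alg}
Under Assumptions~\ref{as:leaf} and~\ref{as:thread}, Algorithm~\ref{alg} recovers $\mcG^r$ and its line impedances from $(\bR_{\mcP\mcP},\bX_{\mcP\mcP})$ in $O(P^5)$ arithmetic operations. For a homogeneous grid, $\bR_{\mcP\mcP}$ alone yields $\mcG^r$ and its resistances.
\end{theorem}

\begin{IEEEproof}
By the three steps above, every call with at least three terminals records and removes at least one actual line. It remains to count operations. We have $\phi(\mcG^r)>0$, directly for a tree and by Lemma~\ref{le:forest}-(i) otherwise. In \eqref{eq:phi}, a terminal contributes at most $5/2$ and a non-terminal at most $-1/2$. Hence $\mcG^r$ has fewer than $6(P+1)$ nodes and $8(P+1)$ lines, and there are $O(P)$ calls. Each call involves at most $P+1$ terminals, and thus $O(P)$ triples and handles. It examines $O(P^3)$ blocks of $\bLam$ with at most six columns, at a cost of $O(P)$ each, and updates $\bLam$ at a cost of $O(P^3)$.
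\end{IEEEproof}

\section{Recovery with Complete or Noisy Data}\label{sec:ext}
If all buses are metered, the non-terminals of $\mcG^r$ can be named and the suppressed buses can be restored.

\begin{proposition}\label{pro:full}
Within the class of Theorem~\ref{th:id}, $\bR_\mcP$ determines $\mcG$ and its resistances. Under the assumptions of Theorem~\ref{th:alg}, $\mcG$ and its impedances can be computed from $(\bR_\mcP,\bX_\mcP)$ in polynomially many arithmetic operations.
\end{proposition}

\begin{IEEEproof}
In both cases $\mcG^r$ is known; in the first it is treated as resistive. Every non-terminal bus occupies a \emph{position}, which is either a non-terminal node of $\mcG^r$ or a point splitting one of its lines into two lines. A point at the fraction $\lambda\in\mathbb{C}$ of the impedance of line $(m,n)$ has the row $(1-\lambda)\bZ_{m,\mcP}+\lambda\bZ_{n,\mcP}$, where row $0$ is zero. These rows can be computed from $\mcG^r$.

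Suppose that two positions have the same row. If they split the same line, all points of that line have this row, and we replace the two by $\lambda=1/3$ and $\lambda=2/3$. Now declare both positions to be terminals. This preserves Assumption~\ref{as:taps} or~\ref{as:thread}, so the twin test stays valid. By the symmetry of $\bZ$, a current sent between the new terminals leaves all old terminals at zero potential. The new terminals are therefore twins, which is impossible because neither is a leaf.

Each bus is thus located by comparing its row with the nodes of $\mcG^r$ and solving for $\lambda$ on each line. Buses on the same line are ordered by their resistance from one end.
\end{IEEEproof}

Algorithm~\ref{alg} also tolerates small errors. Fix a deterministic implementation that computes inverses and null vectors by Gaussian elimination.

\begin{proposition}\label{pro:noise}
Under Assumptions~\ref{as:leaf} and~\ref{as:thread}, there is an $\epsilon_0>0$, depending on the grid, with the following property. If the input differs from $\bZ_{\mcP\mcP}$ by at most $\epsilon\leq\epsilon_0$ per entry, and every test for zero accepts moduli up to $\sqrt\epsilon$, then Algorithm~\ref{alg} returns the topology of $\mcG^r$ with impedance errors of $O(\epsilon)$.
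\end{proposition}

\begin{IEEEproof}
The exact run is a finite sequence of arithmetic operations and tests, and it divides only by nonzero numbers. Along this sequence, every computed quantity is locally Lipschitz in the input. For small $\epsilon$, the quantities that vanish in the exact run stay below $\sqrt\epsilon$, the others stay above it, and the middle of each triple is unchanged. By induction, the perturbed run takes the same branches.
\end{IEEEproof}

Suppose that, as in \cite{CK18}, the buses probe one at a time with magnitude $\delta$, here for $T$ active and $T$ reactive periods each. Let the voltage errors be zero-mean Gaussian, independent over time, and of variance at most $\sigma^2$. By the union bound, the sample means achieve accuracy $\epsilon$ with probability at least $1-4P^2\exp(-\epsilon^2\delta^2T/(8\sigma^2))$. Unlike in the radial case, we have no explicit value for $\epsilon_0$.

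\section{Limits of Recoverability}\label{sec:limits}
The last result shows that five taps cannot be lowered to four when $h=0$, that $3$-runs cannot be replaced by $2$-runs at any girth, and that the logarithm in Lemma~\ref{le:girth} is needed. All grids in it are resistive and reduced, and satisfy Assumption~\ref{as:leaf}.

\begin{proposition}\label{pro:limits}
Each of the following situations occurs for two grids with different topologies and the same $\bR_{\mcP\mcP}$.
\begin{enumerate}
\item Both have $h=0$ and a single loop with four taps.
\item Both are $2$-threaded with girth at least any given $g\geq3$.
\item One is a single line, while the other has arbitrarily large $\nu$ and girth at least $\log_2\nu$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For (i), join a hidden bus to the terminals $0,1,2$ by unit resistances, and join terminal $3$ to $0$ and $2$ by resistances of $3$. The star--triangle transformation produces the five lines $(0,1)$, $(1,2)$, $(2,3)$, $(3,0)$, $(0,2)$, each of resistance $3$. Exchanging buses $1$ and $3$ therefore preserves the data, yet it changes which of them is a leaf.

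For (iii), Erd\H{o}s and Sachs showed that for each $g\geq3$ there is a connected cubic graph with girth at least $g$ and fewer than $2^{g+1}$ nodes~\cite{ES}. It has $\nu\leq2^g$. With one probing bus, its data are a single resistance. Claim (ii) is proved in the appendix.
\end{IEEEproof}

\section{Conclusions}
Leaf probing does not rely on radiality. Under the linearized model, homogeneous grids with $2h+5$ taps per loop can be told apart from partial data, and threaded grids of sufficient girth can be recovered in polynomial time without homogeneity. We do not know whether five taps per loop suffice for every $h$, or whether all grids in Theorem~\ref{th:id} can be recovered efficiently. The girth constants $7$, $10$, and $16$ are not claimed to be optimal. Explicit noise margins and tests under the nonlinear power flow model also remain to be worked out.

\section*{Appendix}

\emph{Proof of Proposition~\ref{pro:stubs}.}
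Mark the quantities of the second network by primes, and assume $h'\leq h$. Identify each tap with its terminal, so that both tap graphs have node set $\mcB$. Define $\xi_a:=d'_a-d_a$ and
\[
\mcU:=\{a:\xi_a>0\},\qquad\mcV:=\{a:\xi_a<0\}.
\]
We must show that both sets are empty.

Inject the currents $\bK'\be_b$ at the terminals. The taps of the second network then have potentials $\be_b$. The terminal potentials agree in the two networks, so by \eqref{eq:stub} the tap potentials $\bff_b$ of the first network satisfy
\begin{equation}\label{eq:f}
\bK\bff_b=\bK'\be_b,\quad f_b(b)=1+\xi_bK'_{bb},\quad f_b(t)=-\xi_tw'_{bt}
\end{equation}
for $t\neq b$. Exchanging the networks exchanges $\mcU$ and $\mcV$, and gives
\begin{equation}\label{eq:fp}
\bK'\bff'_b=\bK\be_b,\quad f'_b(b)=1-\xi_bK_{bb},\quad f'_b(t)=\xi_tw_{bt}.
\end{equation}
A node that draws current has a neighbor at a higher potential. Applied to \eqref{eq:f}, this gives the following property, whose mirror image follows from \eqref{eq:fp}.
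\begin{itemize}
\item[\emph{p1)}] If $t\in\mcV$, $t\sim'b$, and $t\not\sim b$, then there is an $s\in\mcV$ with $s\sim t$, $s\sim'b$, and $f_b(s)>f_b(t)$.
\end{itemize}

\emph{Step 1: Principal pairs.} Give each pair $b\sim't$ in $\mcV$ the weight $\omega_{bt}:=\xi_b\xi_tw'_{bt}=|\xi_b|f_b(t)$. We select some of these pairs, called \emph{principal}, with the following property.
\begin{itemize}
\item[\emph{p2)}] In each cell of the second network, the principal pairs form a tree on the taps belonging to $\mcV$. Any two such taps $b,t$ are joined in that tree by at most $h'+1$ pairs, each of weight at least $\omega_{bt}$.
\end{itemize}
For a single line with both ends in $\mcV$, select that pair. For a cell with junctions, we use the surrogate construction of~\cite{Choi}. Let $\boldsymbol{\Gamma}$ be the inverse of the Laplacian block indexed by its junctions. This matrix is positive definite with positive entries, so $\rho(m,n):=\Gamma_{mn}/\sqrt{\Gamma_{mm}\Gamma_{nn}}$ lies in $(0,1]$. If $k$ is on the path from $m$ to $n$, then, with the taps grounded, injections at $m$ and at $k$ create proportional potentials beyond $k$. Hence $\rho$ is multiplicative along paths, and consequently
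\begin{equation}\label{eq:rho}
\rho(m,n)\geq\rho(m,k)\rho(k,n)\quad\text{for all }m,k,n.
\end{equation}
Let $\hat t$ be the junction of the cell adjacent to tap $t$. The Schur complement formula gives
\[
\omega_{bt}=\beta_b\,\rho(\hat b,\hat t)\,\beta_t,\qquad\beta_t:=|\xi_t|\,y'_{t\hat t}\sqrt{\Gamma_{\hat t\hat t}}.
\]

For a junction $k$, let $\beta^*(k)$ be the maximum of $\beta_t\rho(\hat t,k)$ over the taps $t\in\mcV$ of the cell. Let $\pi(k)$ be the maximizer that comes first in a fixed order, and put $\pi(t):=t$ for these taps. If $\pi(k)=t$, then $\pi(m)=t$ for every $m$ between $k$ and $\hat t$, because by \eqref{eq:rho} a tap preferred to $t$ at $m$ would also be preferred at $k$. The sets $\pi^{-1}(t)$ are therefore connected. Contracting them, after deleting the taps outside $\mcV$, yields a tree. Its edges are the principal pairs.

The path from $b$ to $t$ in the cell has at most $h'+1$ lines, and $\pi$ maps it to the path from $b$ to $t$ in this tree. By \eqref{eq:rho}, a line $(k,k')$ between junctions that is not contracted yields a pair of weight at least
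\[
\beta^*(k)\rho(k,k')\beta^*(k')\geq\beta_b\rho(\hat b,k)\rho(k,k')\rho(k',\hat t)\beta_t=\omega_{bt}.
\]
The first line, if not contracted, yields the weight $\beta_b\beta^*(\hat b)\geq\omega_{bt}$, and likewise for the last line. This proves p2).

\emph{Step 2: Every principal pair satisfies $b\sim t$.} Otherwise, take a violating pair $\{b,t\}$ of largest weight. Applying p1) in both directions gives $s,\tilde s\in\mcV$ with
\[
s\sim t,\quad\omega_{bs}>\omega_{bt},\qquad\tilde s\sim b,\quad\omega_{t\tilde s}>\omega_{bt}.
\]
By p2), there are paths from $b$ to $s$ and from $t$ to $\tilde s$, each consisting of at most $h'+1$ principal pairs heavier than $\{b,t\}$. By maximality, they are also paths of the first tap graph.

These paths are disjoint. Indeed, if they met, then $\{b,t\}$ would lie on a cycle of at most $2h'+3$ principal pairs. Lemma~\ref{le:cells}-(ii) would place this cycle in one cell of the second network, contradicting p2). Together with the edges $s\sim t$ and $\tilde s\sim b$, the two paths thus form a cycle of the first tap graph with at most $2h'+4<2h+5$ edges. Lemma~\ref{le:cells}-(ii) now gives $b\sim t$, a contradiction.

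\emph{Step 3: Neither tap graph has an edge between $\mcU$ and $\mcV$.} Suppose that $c\in\mcU$ has neighbors in $\mcV$ in the second tap graph, and let $s$ maximize $f_c$ among them. Then p1) forces $s\sim c$. The mirror argument applies to an edge of the first tap graph. In either case, there are $c\in\mcU$ and $s\in\mcV$ with $c\sim s$ and $c\sim's$.

Choose $m\sim c$ in a cell of the first network that does not contain $s$. Then $m\not\sim s$ by Lemma~\ref{le:cells}. Row $m$ of $\bK\bff_s=\bK'\be_s$ reads
\begin{equation}\label{eq:row}
\sum_{t\sim m}w_{mt}f_s(t)=(1-\xi_mK_{mm})w'_{sm}=f'_m(m)\,w'_{sm}.
\end{equation}
The potential $\bff'_m$ attains its maximum at its only source $m$, so $f'_m(m)\geq f'_m(s)=0$. The sum in \eqref{eq:row} is thus nonnegative, while its term $t=c$ is negative. Hence there is a $t\sim m$ with $f_s(t)>0$, which means that $t\in\mcV$ and $t\sim's$.

By p2) and Step 2, the first tap graph has a path from $s$ to $t$ within $\mcV$ with at most $h'+1$ edges. It therefore has a path from $s$ to $m$ that avoids $c$ and has at most $h'+2$ edges. Closing this path through $c$ gives a cycle with at most $h'+4$ edges. Lemma~\ref{le:cells}-(ii) yields $m\sim s$, a contradiction.

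\emph{Step 4: Both sets are empty.} Let $t\in\mcV$. By Step 3, $\bff_t$ is nonnegative away from $t$, and $(\bK\bff_t)_t>0$ then gives $f_t(t)>0$. If $m\sim t$ but $m\not\sim't$, then $f_t(m)=0$ and so $(\bK\bff_t)_m<0$, contradicting \eqref{eq:f}. Together with the mirror statement, this shows for all $t\in\mcV$ and $c\in\mcU$ that
\begin{equation}\label{eq:incl}
m\sim t\ \Rightarrow\ m\sim't,\qquad m\sim'c\ \Rightarrow\ m\sim c.
\end{equation}

Let $a$ and $b$ be neighbors of $t\in\mcV$ in different cells of the first network, so that $a\not\sim b$. Suppose $a\not\sim'b$. Then $\bff_b$ has zero potential and zero injection at $a$, and is positive at $t$. It must be negative at some $c\sim a$, so $c\in\mcU$ and $c\sim'b$. By \eqref{eq:incl}, the nodes $a,t,b,c$ form a cycle of the first tap graph, contradicting $a\not\sim b$. Hence $a\sim'b$, and $a,b,t$ form a triangle of the second tap graph.

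By Lemma~\ref{le:cells}, each such triangle lies in one cell of the second network. Since $t$ lies in at least two cells of the first network, these triangles are linked through common edges at $t$. A single cell $Q'$ of the second network therefore contains $t$ and every $m\sim t$.

Finally, take $b\sim't$ in another cell of the second network. Then $b\notin Q'$, so $b\not\sim t$. Property p1) gives an $s\sim t$ with $s\sim'b$. Since $s,t\in Q'$, the triangle $b,s,t$ forces $b\in Q'$, a contradiction. Thus $\mcV=\emptyset$. This step did not use $h'\leq h$, so its mirror image gives $\mcU=\emptyset$.\hfill$\blacksquare$

\smallskip
\emph{Proof of Lemma~\ref{le:forest}.}
Deleting an isolated node or a leaf decreases $\phi$ and keeps all loops. Deleting a $3$-run removes three nodes and four lines, so it preserves $\phi$, and it lowers the number of independent loops by at most one. These deletions reduce any subgraph containing a loop to a single loop, for which $\phi$ equals the length. This proves (i).

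For (ii), let the footprint have $n_1$ live nodes, $n_0$ dead nodes, $l_1$ lines with two live ends, and $l_0$ lines with one. Let $s_1$ be the number of live $\mcS$-ports and $s_0$ the number of leaves. Its value of $\phi$ can be written as
\[
(n_1-l_1)+(3n_1-2l_1-l_0)+2(2n_0-l_0).
\]
The first bracket is at most the number of live components, which is at most $\kappa$ by Lemma~\ref{le:foot}-(iii). The degrees of the live nodes sum to $2l_1+l_0$, so the second bracket is at most $s_1$ by Lemma~\ref{le:foot}-(i). The degrees of the dead nodes sum to $l_0$, so the third bracket is at most $s_0$.

The leaves are dead $\mcS$-ports, and no two of them are adjacent in the footprint. Deleting them keeps all loops and leaves a graph with $\phi\leq\kappa+s_1+s_0\leq\kappa+|\mcS|<g$. By (i), there is no loop.\hfill$\blacksquare$

\smallskip
\emph{Proof of Proposition~\ref{pro:witness}.}
The sets in w1) and w2) are unions of at most three handles. Since $6+3<10$, the footprints of their patterns are forests.

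For (i), by \eqref{eq:stub} it suffices to show that $\bar b$ is dead. Suppose that it is live. The node $\bar c$ is dead and receives no injection. Delete $\bar c$ from the footprint, and set the potential to zero on the component containing $\bar b$, which also contains $\bar a$. The injections on this component become zero. Because the footprint is a forest, the injection at $\bar c$ becomes $y_{\bar b\bar c}f(\bar b)\neq0$. No other injection changes. Through \eqref{eq:stub}, the new potential defines a pattern on $\mcW\cup\{c\}$ that violates w2).

For (ii), the nodes of a $3$-run of $\mcH$ are the ports of a triple. A node adjacent to such a run from outside cannot be a port, or else the middle of the run would be an end of another triple. It therefore has degree at least three. In particular, the $3$-runs of $\mcH$ are pairwise disjoint and non-adjacent. We build a pattern around some nodes $n_k$, called \emph{anchors}.

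\emph{Case I: Some node $n$ outside the runs is adjacent to two run nodes.} By the girth bound, these belong to different runs $(\bar a_k,\bar b_k,\bar c_k)$ for $k=1,2$, with $\bar a_k$ adjacent to $n$. Take $n_1=n_2=n$ and the handles $\{a_k,b_k\}$. Assign the potential $(-1)^k/y_{n\bar a_k}$ to $\bar a_k$, and zero to all other nodes.

\emph{Case II: There is no such node.} Deleting all $3$-runs from $\mcH$ then leaves a nonempty graph of minimum degree at least two, which has a $3$-run $(n_1,n_2,n_3)$. If $n_k$ is adjacent to a deleted run, denote that run by $(\bar a_k,\bar b_k,\bar c_k)$ with $\bar a_k$ adjacent to $n_k$, and use the handle $\{a_k,b_k\}$. This occurs for at least one $k$, and the runs involved are distinct by the girth bound. Any other $n_k$ has degree two in $\mcH$, so it is a port, and its terminal serves as the handle. Assign potential one to $n_2$. Assign to each $\bar a_k$ the potential that cancels the injection at $n_k$, which is nonzero, and zero to all other nodes.

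In both cases we obtain a pattern on the union of the handles, with $i_{b_k}\neq0$ for every run used. Pick one of these runs, call its triple $(a,b,c)$, and let $\mcW$ be the union of the other handles. Then w1) holds.

To verify w2), suppose that $\mcW\cup\{c\}$ carries a pattern with $i_c\neq0$. The nodes $\bar a$ and $\bar b$ are dead and $\bar b$ receives no injection, so $\bar c$ is dead. The other neighbor $m$ of $\bar c$ is therefore live. By Lemma~\ref{le:foot}-(iii), a path of live nodes leads from $m$ to the port of a terminal in $\mcW$. Each $\bar c_k$ is dead, so such a path can enter $\{\bar a_k,\bar b_k\}$ only through $n_k$. Hence there is a path of live nodes from $m$ to an anchor on which no node before the last is a port of $\mcW$.

All nodes before the last have degree at least three in the footprint. This forest has at most five leaves, and so at most three such nodes. The path thus has at most three lines. Now walk from the anchor adjacent to $\bar a$ through $\bar a,\bar b,\bar c$ to $m$, follow the path, and return along the anchors. This closed walk has at most $4+3+2=9$ lines and uses $(\bar b,\bar c)$ exactly once. It contains a loop shorter than $10$, a contradiction.\hfill$\blacksquare$

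\smallskip
\emph{Proof of Proposition~\ref{pro:limits}-(ii).}
Regular graphs of any degree and arbitrarily large girth exist~\cite{ES}. Passing to a component of the bipartite double cover, take a connected $g$-regular bipartite graph $\mcJ$ of girth at least $g$. Partition its edges into perfect matchings $M_0,\ldots,M_{g-1}$.

For $L\geq g$, define a grid $\mcG_L$ on the nodes $(n,t)$, where $n$ is a node of $\mcJ$ and $1\leq t\leq L$. It has a \emph{rail} from $(n,t)$ to $(n,t+1)$ for $t<L$, and a \emph{rung} from $(m,t)$ to $(n,t)$ whenever $(m,n)\in M_{t\bmod g}$. The terminals are the nodes of the first and last layers, named independently of $L$. All other nodes have degree three.

A loop with fewer than $g$ lines would span fewer than $g$ layers. Its rungs would project to a nonempty closed trail of $\mcJ$ with fewer than $g$ edges, which is impossible. In a subgraph of minimum degree at least two, a node of the lowest layer and the other end of its rung form a $2$-run. Hence $\mcG_L$ is $2$-threaded with girth at least $g$.

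Let $F_L(\boldsymbol\theta)$ be the rational map from the line resistances of $\mcG_L$ to $\bR_{\mcP\mcP}$, and let $\varrho_L$ be the largest rank of its Jacobian. Parametrize $\mcG_{L+1}$ by $\boldsymbol\theta$ and a vector $\boldsymbol\eta$ holding the resistances of the new rails and the conductances of the new rungs. The resulting map $F_{L+1}(\boldsymbol\theta,\boldsymbol\eta)$ is analytic at $\boldsymbol\eta=\mathbf{0}$, where it equals $F_L(\boldsymbol\theta)$. Thus $\varrho_L\leq\varrho_{L+1}\leq P^2$, and $\varrho_L=\varrho_{L+1}$ for some $L$.

Choose a positive $\boldsymbol\theta_0$ at which $F_L$ has rank $\varrho_L$. Near $(\boldsymbol\theta_0,\mathbf{0})$, the map $F_{L+1}$ has constant rank, and its derivatives in $\boldsymbol\theta$ span the range of its Jacobian. By the constant rank theorem, its level set through this point is a manifold whose projection onto $\boldsymbol\eta$ is a submersion. The level set therefore contains a point with all entries of $\boldsymbol\theta$ and $\boldsymbol\eta$ positive. At that point, $\mcG_{L+1}$ has the same data as $\mcG_L$ has at $\boldsymbol\theta_0$.\hfill$\blacksquare$

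\end{document}
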